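\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{When Is Flexible Learning Noise Reduction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker learns about a real state, whose prior has a compactly supported density. She may choose any experiment that varies absolutely continuously with the state in total variation. We characterize the information costs that are linear in the prior, Blackwell monotone on intervals carrying the prior, lower semicontinuous, nondegenerate, and prior-independent for additive noise. Each is the expected cost of a locally equivalent log-concave noise. Within this class, suppose that uniform noise of every width has finite cost. Then the uniform dominance principle of Achim and Ozbek holds against all these experiments if and only if their linearity axiom holds for unimodal, possibly asymmetric, noise. Equivalently, the cost is an expected convex function of the total variation speed of the experiment. If payoffs have increasing differences, it then suffices to observe an increasing transformation of the state plus uniform noise. For prior densities bounded away from zero on an interval, we also classify the other bounded unimodal noises, of finite cost at every scale, that can play this role. They are exactly the log-concave ones, and each determines the cost up to a convex function of one variable.
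\end{abstract}

\section{Introduction}

Economists model costly learning in two ways. In much applied work, an agent observes the state plus noise of a fixed shape and pays to make the noise smaller. In the theory of rational inattention that follows \citet{sims}, she may choose any experiment. The first model is easy to solve, while the second does not prejudge what she wants to know. This paper asks for which costs the two agree.

\citet{ao} propose an answer. Their agent selects a symmetric unimodal noise distribution for each state, and the cost is linear in that distribution. Their \emph{uniform dominance principle} says that she can restrict herself to uniform noise, so that only one number per state remains to be chosen. They suggest this as a foundation for uniform noise in global games \citep{cvd}.

Their analysis leaves the main question open, for two reasons. Uniform noise is compared only with other symmetric unimodal noise. Moreover, the cost is monotone in a restricted order on noise, and not in the Blackwell order. When the width of the noise depends on the state, the width itself is informative, and their cost does not charge for this. In their Example 1, a binary state is revealed at vanishing cost.

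We keep the real state space, but allow every experiment that varies absolutely continuously with the state, and we impose the true Blackwell order. Our first result, Theorem~\ref{thm:rep}, is a representation. Under axioms modeled on theirs, but without linearity, every experiment is priced as if it were additive noise. At almost every state it is either locally uninformative or locally equivalent to a unique log-concave noise, and its cost is the expected cost of that noise. For all such costs, signals with monotone likelihood ratios are without loss when payoffs have increasing differences (Theorem~\ref{thm:mlr}).

Our main result is Theorem~\ref{thm:uniform}. Within this class, and provided that uniform noise has finite cost, \emph{linearity in unimodal noise is necessary and sufficient for uniform dominance}. Both are equivalent to
\[
C_F(P)=\int\phi\bigl(\rho_P(\theta)\bigr)\,dF(\theta),
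\]
where $F$ is the prior, $\phi$ is convex, and $\rho_P(\theta)$ is the speed at which the signal distribution moves in total variation. Under this cost, every experiment is Blackwell dominated by an equally costly one whose signal is uniformly distributed in each state. If payoffs have increasing differences, the agent needs only the signals
\[
s=g(\theta)+x,\qquad g\text{ nondecreasing},\qquad x\text{ uniform on }[-\tfrac12,\tfrac12].
\]

Theorem~\ref{thm:class} finds all dominance principles of this additive form, for bounded unimodal noise with finite cost at every scale and prior densities bounded away from zero on an interval. The noise must be log-concave. Every log-concave noise occurs, and we give exactly the costs for which it does. Finally, with uniform noise and increasing differences, the value of information is concave in the precision $g'$. For smooth, strictly convex and superlinear $\phi$, the optimal precision is therefore unique (Theorem~\ref{thm:foc}).

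\subsection*{Related Literature}

The question, the linearity axiom, and the idea of slicing a density into uniform layers come from \citet{ao}. \citet{dmr} and \citet{pst} study costs defined on experiments. Our class contains the Fisher information cost of \citet{hw}, which also arises as a limit of the prior-linear total information costs of \citet{bz}. \citet{zhang} analyzes binary choice under that cost. These papers do not characterize the costs under which a given noise distribution suffices. The proof of our representation follows the localization method of the calculus of variations \citep{bdm}, with Blackwell monotonicity taking the place of growth conditions.

\citet{my} study coordination games with two actions. They consider a cost that depends on the maximal slope of the choice rule, which leads to the behavior induced by uniform noise. This is the closest precedent for the sufficiency of total variation costs. We allow many actions and prove the converse. \citet{mensch} shows that, in a smooth separable class of costs, only entropy always produces monotone likelihood ratios. Our costs are of a different kind, since they are tied to one fixed ordering of a continuum of states.

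Several of our tools are classical. What we call a profile is the slope function in the local comparison of experiments, and describing a monotone experiment by its power functions is also an established idea; see \citet{torgersen} and \citet{lehmann}. The correspondence between concave profiles and log-concave densities is in \citet{bobkov}. Comparing decision rules with a common action distribution follows \citet{al}.

Universally optimal noise is also studied in differential privacy. \citet{grs} and \citet{sy} establish it for the geometric mechanism, the latter in monotone decision problems. \citet{ad} and \citet{ar} relate log-concave noise to divisible families of testing constraints and prove its optimality among additive noises. In that work the constraint is given. Here we derive the cost, from axioms or from the dominance property itself.

\section{Model}

The state is $\theta\in\R$. Let $\Delta$ be the set of priors with compact support and a Lebesgue density. ``Almost every'' (a.e.) refers to Lebesgue measure, and $|E|$ is the Lebesgue measure of $E$.

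\subsection{Experiments}

An experiment is a family $P=\{P_\theta\}_{\theta\in\R}$ of signal distributions on a standard Borel space. We write $\|P_\theta-P_{\theta'}\|=\sup_A|P_\theta(A)-P_{\theta'}(A)|$. Let $\E$ be the set of \emph{admissible} experiments, which are those that satisfy the following condition.

\begin{assumption}\label{ass:adm}
There is a locally integrable function $m$, called a speed bound, such that $\|P_\theta-P_{\theta'}\|\le\int_\theta^{\theta'}m$ whenever $\theta<\theta'$.
\end{assumption}

This excludes jumps, such as learning exactly whether $\theta>0$, but places no restriction on the shape of any $P_\theta$. We write $P^n\to P$ if the experiments share a signal space and a speed bound, and $\|P^n_\theta-P_\theta\|\to0$ for every $\theta$.

An experiment is \emph{state-invariant} if its signal is $\theta+x$, with the noise $x$ independent of $\theta$. It is admissible if $x$ has a bounded unimodal density $p$. For such $p$, and a locally integrable \emph{precision} $r\ge0$, let $N^{p,r}\in\E$ be the experiment
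\[
s=g(\theta)+x,\qquad g(\theta)=\int_0^\theta r .
\]
When $p$ is uniform on $[-\frac12,\frac12]$ we write $U^r$. Measured in units of the state, its noise near $\theta$ has half-width $1/(2r(\theta))$.

A \emph{test} is a measurable function $t$ from signals to $[0,1]$. Its \emph{power function} is $\pi(\theta)=P_\theta t=\int t\,dP_\theta$. Let
\[
\beta^P_{\theta,\theta'}(q)=\sup\{P_{\theta'}t: P_\theta t=q\},\qquad q\in[0,1].
\]
This function is concave, and $0\le\beta^P_{\theta,\theta'}(q)-q\le\|P_\theta-P_{\theta'}\|$. For $q\in(0,1)$ define
\[
I_P(\theta,q)=\liminf_{h\downarrow0}\frac{\beta^P_{\theta,\theta+h}(q)-q}{h},
\qquad
\rho_P(\theta)=\liminf_{h\downarrow0}\frac{\|P_{\theta+h}-P_\theta\|}{h}.
\]
We reset both to zero on the null set where $\rho_P$ is infinite. Thus $I_P(\theta,q)$ is the fastest rate at which the probability of a ``yes'' can rise with the state, among yes-or-no questions about the signal that have probability $q$ at $\theta$. We call $\rho_P$ the \emph{speed} of $P$.

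\begin{definition}
A profile is a concave function $I:(0,1)\to[0,\infty)$, extended by $I(0)=I(1)=0$. Profiles are added, ordered and topologized pointwise. A field is a measurable family of profiles $I(\theta)=I(\theta,\cdot)$ such that $\sup_qI(\theta,q)$ is locally integrable.
\end{definition}

The profile of a state-invariant experiment does not depend on $\theta$. We denote it by $I_p$ when the noise has density $p$, and we write $S(x)=\int_x^\infty p$.

\begin{lemma}\label{lm:profile}
Let $P\in\E$, and let $p$ be a bounded unimodal density.
\begin{enumerate}[(i)]
\item Up to null sets, $I_P$ is the smallest field $I$ such that every power function of $P$ satisfies $\dot\pi(\theta)\le I(\theta,\pi(\theta))$ a.e.
\item $\rho_P(\theta)=\sup_qI_P(\theta,q)$ a.e., and $\rho_P$ is a speed bound.
\item The profile of $N^{p,r}$ is $r(\theta)I_p$ a.e.
\item If $p$ is log-concave, then $I_p=p\circ S^{-1}$. Every nonzero profile arises in this way from exactly one log-concave distribution, up to translation.
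\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

For instance, uniform noise has a constant profile, logistic noise has profile $q(1-q)$, and Laplace noise has profile $\min\{q,1-q\}$. By part (iv), we can read $I_P(\theta)$ as the log-concave noise that is locally equivalent to $P$ at $\theta$.

\subsection{Costs of information}

A cost function assigns $C_F(P)\in[0,\infty]$ to each $F\in\Delta$ and $P\in\E$.

\begin{assumption}\label{ass:cost}
The following hold for priors in $\Delta$ and experiments in $\E$.
\begin{enumerate}[(i)]
\item Consistency: if $F=\sum_n\alpha_nF_n$ is a finite or countable mixture with positive weights, then $C_F(P)=\sum_n\alpha_nC_{F_n}(P)$.
\item Prior-independence: if $P$ is state-invariant, $C_F(P)$ does not depend on $F$.
\item Lower semicontinuity: $P^n\to P$ implies $C_F(P)\le\liminf_nC_F(P^n)$.
\item Blackwell monotonicity: if a Markov kernel $K$ satisfies $Q_\theta=KP_\theta$ for all $\theta$ in an interval of $F$-probability one, then $C_F(Q)\le C_F(P)$.
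\item Nondegeneracy: $C_F(P)=0$ if $P_\theta$ does not depend on $\theta$, and $C_F(P)>0$ if $P$ is state-invariant.
\end{enumerate}
\end{assumption}

Condition (ii) is the axiom of \citet{ao}. Condition (i) keeps their idea that the cost is an expectation over states. It drops their requirement that the noise can be averaged across states without changing the cost. Condition (iv) is Blackwell monotonicity, applied on any interval known to contain the state. Mutual information violates (i) and (ii).

\begin{theorem}[Representation]\label{thm:rep}
A cost function satisfies Assumption~\ref{ass:cost} if and only if
\begin{equation}\label{eq:rep}
C_F(P)=\int\kappa\bigl(I_P(\theta)\bigr)\,dF(\theta)\qquad\text{for all }F\in\Delta,\ P\in\E,
\end{equation}
where $\kappa$ maps profiles to $[0,\infty]$, is nondecreasing, convex and lower semicontinuous, and vanishes exactly at the zero profile. The function $\kappa$ is unique: for log-concave $p$, $\kappa(I_p)$ is the cost of observing the state plus noise with density $p$.
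\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

The prices of log-concave noise thus determine the price of every admissible experiment. To see why, suppose that $P$ separates each pair of nearby states better than $Q$. In general $Q$ is not a garbling of $P$. It is, however, a limit of experiments that garble $P$ separately on each of many short intervals, and so it costs no more. Convexity is a conclusion of the theorem. It arises because the agent can alternate between two profiles on a fine grid of states.

Two examples are useful. The first is $\kappa(I)=\int_0^1I'(q)^2dq$, taken to be infinite if $I$ jumps at $0$ or $1$. For a smooth experiment, $I'$ is the decreasing rearrangement of the score, so this is the Fisher information cost. The second is $\kappa(I)=\phi(\sup I)$, which gives the \emph{total variation cost} $\int\phi(\rho_P)\,dF$.

\subsection{Benefits of information}

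A \emph{problem} consists of a compact metric space $\mathcal A$ of actions, a continuous utility $u(\theta,a)$, and a prior $F$. The density $f$ of $F$ is bounded away from zero on a compact interval $T$ and vanishes elsewhere. The problem is \emph{monotone} if $\mathcal A\subset\R$ and $u(\theta,a')-u(\theta,a)$ is nondecreasing in $\theta$ whenever $a'>a$. Examples include a purchase of uncertain value and estimation under any convex loss of the error.

The gross and net benefits of $P$ are
\[
B_F(P)=\sup_\psi\iint u(\theta,\psi(s))\,dP_\theta(s)\,dF(\theta),\qquad V_F(P)=B_F(P)-C_F(P),
\]
where $\psi$ ranges over measurable decision rules.

\section{Optimal Experiments}

Assumption~\ref{ass:cost} is maintained from now on. We first reduce a monotone problem to the choice of one log-concave noise per state. We then determine when it reduces further to one number per state, and finally characterize that number for uniform noise.

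\subsection{Existence of an Optimal Experiment}

An experiment $M$ with real signals has the monotone likelihood ratio property (MLRP) if, for all $\theta<\theta'$, the likelihood ratio of $M_{\theta'}$ to $M_\theta$ has a nondecreasing version with values in $[0,\infty]$.

\begin{theorem}\label{thm:mlr}
\begin{enumerate}[(i)]
\item For every $P\in\E$ there is $M\in\E$ with the MLRP such that $I_M=I_P$ a.e.\ and $B_F(M)\ge B_F(P)$ in every monotone problem. In particular, $M$ and $P$ have the same cost.
\item If $\kappa(I)/\sup I\to\infty$ as $\sup I\to\infty$, then in every monotone problem some experiment with the MLRP maximizes $V_F$ over $\E$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Every power function of $P$ obeys $\dot\pi\le I_P(\theta,\pi)$. We construct $M$ so that all of its threshold tests satisfy this with equality. The construction depends on neither the cost nor the problem. Part (ii) covers the Fisher information cost, for which $\kappa(I)\ge4(\sup I)^2$.

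\subsection{Uniform Dominance Principle}

\begin{definition}
A bounded unimodal density $p$ is dominant if, for every monotone problem and every $P\in\E$, there is a precision $r$ with $V_F(N^{p,r})\ge V_F(P)$.
\end{definition}

\begin{theorem}[Dominant Noise]\label{thm:class}
Let $p$ be a bounded unimodal density. Suppose that $\phi(r)=\kappa(rI_p)$ is finite for every number $r\ge0$, and set $\phi(\infty)=\infty$. The following are equivalent.
\begin{enumerate}[(i)]
\item $p$ is dominant.
\item In every monotone problem with two actions and a uniform prior, the supremum of $V_F(N^{p,r})$ over precisions equals the supremum of $V_F$ over $\E$.
\item $p$ is log-concave, up to a null set, and for every profile $I$,
\begin{equation}\label{eq:gauge}
\kappa(I)=\phi\Bigl(\sup_{0<q<1}\frac{I(q)}{I_p(q)}\Bigr).
\end{equation}
\end{enumerate}
Conversely, \eqref{eq:gauge} defines a cost satisfying Assumption~\ref{ass:cost} for every log-concave $p$ and every convex $\phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at zero.
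\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Under \eqref{eq:gauge}, the agent pays in each state only for the most expensive yes-or-no question that her signal answers. Gaussian noise and logistic noise each have a foundation of this kind, and no other within the scope of the theorem. The Fisher information cost is strictly increasing in the profile wherever it is finite, so it is not of the form \eqref{eq:gauge}. No noise of finite Fisher information is dominant under it, not even the Gaussian.

We now turn to linearity. Let $\mathcal N$ be the set of densities that are nondecreasing on $(-\infty,0]$, nonincreasing on $[0,\infty)$, and continuous at zero. Write $C(p)$ for the cost of the state-invariant experiment with noise density $p$. The cost satisfies \emph{linearity} if, for all $p,p',p''\in\mathcal N$,
\[
C(p)=C(p')\quad\Longrightarrow\quad C(\tfrac12p+\tfrac12p'')=C(\tfrac12p'+\tfrac12p'').
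\]
This is the axiom of \citet{ao}, without their restriction to symmetric noise. Call $H\in\E$ a \emph{uniform experiment} if each $H_\theta$ is the uniform distribution on some Borel subset of $\R$ of measure one.

\begin{theorem}[Uniform Dominance Principle]\label{thm:uniform}
Let $\phi(r)$ be the cost of the state-invariant experiment whose noise is uniform on an interval of length $1/r$, with $\phi(0)=0$. Suppose that $\phi$ is finite. The following are equivalent.
\begin{enumerate}[(i)]
\item The cost satisfies linearity.
\item $C_F(P)=\int\phi(\rho_P(\theta))\,dF(\theta)$ for all $F\in\Delta$ and $P\in\E$.
\item For every problem and every $P\in\E$, some uniform experiment $H$ has $V_F(H)\ge V_F(P)$.
\item For every monotone problem and every $P\in\E$, some precision $r$ has $V_F(U^r)\ge V_F(P)$.
\end{enumerate}
When these hold, $H$ can be chosen to Blackwell dominate $P$ with $\rho_H=\rho_P$, and one can take $r=\rho_P$. Neither choice depends on the problem.
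\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

Linearity concerns only mixtures of state-invariant unimodal noise, yet it fixes the form of the cost on all of $\E$. A finite mixture of centered uniform densities has the same profile as one uniform density of the same height. Slicing a general density into thin horizontal layers then shows that only its height can matter. Asymmetric densities are needed in the axiom. The cost with $\kappa(I)=I(\frac12)$ equals $p(0)$ on symmetric $p\in\mathcal N$, but it is not a total variation cost.

The theorem also applies to best responses. Consider a game with an exogenous state, covert information acquisition, conditionally independent signals, and total variation costs. Suppose that players are restricted to the experiments $U^r$, and that in some equilibrium each of them faces a monotone problem. By (iv), this remains an equilibrium when all of $\E$ is available.

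\subsection{Characterization}

Fix a monotone problem with $T=[\underline\theta,\overline\theta]$. Only the values of the precision on $T$ matter, and adding a constant to $g$ changes nothing. We therefore take $r\in L^1_+(T)$ and $g(\theta)=\int_{\underline\theta}^\theta r$.

\begin{theorem}\label{thm:foc}
Consider a monotone problem and a total variation cost. Let $\phi$ be strictly convex and continuously differentiable, with $\phi(r)/r\to\infty$.
\begin{enumerate}[(i)]
\item $B_F(U^r)$ is concave in $r$.
\item There is a unique $r^*\in L^1_+(T)$ such that $U^{r^*}$ maximizes $V_F$ over $\E$. Every optimal experiment has speed $r^*$ a.e.\ on $T$.
\item Let $r>0$ a.e.\ on $T$ have finite cost, and let $\psi$ be a nondecreasing optimal decision rule for $U^r$. Then $r=r^*$ if and only if, for a.e.\ $\theta\in T$,
\begin{equation}\label{eq:foc}
f(\theta)\,\phi'(r(\theta))=\int_\theta^{\overline\theta}\Bigl[u\bigl(\tau,\psi(g(\tau)+\tfrac12)\bigr)-u\bigl(\tau,\psi(g(\tau)-\tfrac12)\bigr)\Bigr]dF(\tau).
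\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

A rule as in (iii) exists, because each posterior is the prior truncated to an interval whose endpoints rise with the signal. Raising the precision at $\theta$ shifts the signal upward in all higher states, and the right side of \eqref{eq:foc} is the value of that shift. Part (i) rules out the nonconcavity of \citet{rs} in this parametrization, which is why the first-order condition is sufficient. The optimal precision can also vanish in some states, as the next example shows.

\begin{example}
A buyer faces price $z$ for a good whose value $\theta$ is uniform on $[0,1]$. Let $\phi(r)=\chi r^2/2$, and suppose that $w=(3\chi/2)^{1/3}\le\min\{z,1-z\}$. Put $\mu(\theta)=\frac12\max\{w^2-(\theta-z)^2,0\}$, so that $\int\mu=\chi$. If $\pi$ is her purchase probability under $P$, integration by parts gives
\[
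\int_0^1(\theta-z)\pi\,d\theta-C_F(P)\le\int_{z+w}^1(\theta-z)\,d\theta+\int_0^1\Bigl(\mu\rho_P-\frac\chi2\rho_P^2\Bigr)d\theta .
\]
The right side is largest at $\rho_P=\mu/\chi$. She attains this bound with $r^*=\mu/\chi$ by buying when $s>\frac12$. She therefore pays attention only to values within $w$ of the price, and makes no mistakes outside that range.
\end{example}

\appendix
\section{Proofs}

We use the two-state theorem of \citet{blackwell}: some Markov kernel maps $(P_\theta,P_{\theta'})$ to $(Q_\theta,Q_{\theta'})$ if and only if $\beta^Q_{\theta,\theta'}\le\beta^P_{\theta,\theta'}$.

By concavity and nonnegativity, every profile satisfies $\sup I\le2\int_0^1I$ and
\begin{equation}\label{eq:lip}
I(q')\le\Bigl(1+\frac{|q'-q|}{\min\{q,1-q\}}\Bigr)I(q),\qquad q\in(0,1),\ q'\in[0,1].
\end{equation}
In particular, a nonzero profile is positive on $(0,1)$.

To \emph{freeze} an experiment outside a compact interval is to replace each state by the nearest point of the interval. This preserves the profile in the interior and makes it zero outside. It changes neither cost nor benefit for priors carried by the interval.

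Given a field $I$, a \emph{subsolution} is a locally absolutely continuous $\pi:\R\to[0,1]$ with $\dot\pi\le I(\theta,\pi)$ a.e. It is a \emph{solution} if equality holds a.e. Solutions are nondecreasing. Both sides vanish a.e.\ where $\pi\in\{0,1\}$, so the conditions need only be checked where $0<\pi<1$.

\begin{lemma}\label{lm:ode}
Let $I$ be a field.
\begin{enumerate}[(i)]
\item A solution passes through every point of $\R\times(0,1)$.
\item Let $\pi$ be a subsolution and $\pi^*$ a solution. If $\pi(\theta_0)\le\pi^*(\theta_0)$ and $\pi^*(\theta_0)>0$, then $\pi\le\pi^*$ on $[\theta_0,\infty)$.
\item For a.e.\ $\theta$ and every rational $q\in(0,1)$, a solution through $(\theta,q)$ has right derivative $I(\theta,q)$ at $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:lip}, $I(\theta,\cdot)$ is Lipschitz on compact subsets of $(0,1)$, with a constant that is locally integrable in $\theta$. Carath\'eodory's theorem gives a solution in both directions until it reaches $0$ or $1$. From there, continue it as a constant.

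(ii) Suppose that $\pi(\theta_2)>\pi^*(\theta_2)$ for some $\theta_2>\theta_0$. Let $\theta_1$ be the last point of $[\theta_0,\theta_2)$ at which they agree. Then $0<\pi^*(\theta_0)\le\pi^*(\theta_1)\le\pi^*(\theta_2)<1$, so the Lipschitz bound applies near $\theta_1$. Gronwall's inequality gives $\pi\le\pi^*$ just to the right of $\theta_1$, a contradiction.

(iii) By \eqref{eq:lip}, such a solution satisfies $\pi(\theta+h)-q=(1+o(1))\int_\theta^{\theta+h}I(\tau,q)\,d\tau$. Take $\theta$ to be a Lebesgue point of $I(\cdot,q)$ for all rational $q$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:profile}}]
(i) For $q\in(0,1)$, $\beta^P_{\theta,\theta'}(q)$ is continuous in $(\theta,\theta',q)$, so $I_P$ is measurable. A lower limit of concave functions is concave, and $I_P\le\rho_P\le m$ a.e. Hence $I_P$ is a field. A power function satisfies $\pi(\theta+h)\le\beta^P_{\theta,\theta+h}(\pi(\theta))$, so it is a subsolution for $I_P$.

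Suppose that all power functions are subsolutions for a field $I$, and let $\pi^*$ be a solution through $(\theta,q)$. Lemma~\ref{lm:ode}(ii) gives $\beta^P_{\theta,\theta+h}(q)\le\pi^*(\theta+h)$. By Lemma~\ref{lm:ode}(iii), for a.e.\ $\theta$ we have $I_P(\theta,q)\le I(\theta,q)$ at rational $q$, and hence at all $q$.

(ii) Let $\bar m=\sup_qI_P\le\rho_P$. By (i), $\pi(\theta')-\pi(\theta)\le\int_\theta^{\theta'}\bar m$ for every test and all $\theta<\theta'$. So $\bar m$ is a speed bound, and $\rho_P\le\bar m$ a.e.

(iii) Up to a translation of the signal, the pair of states $(\theta,\theta+h)$ in $N^{p,r}$ is the pair $(0,d)$ in the state-invariant experiment, where $d=g(\theta+h)-g(\theta)$. The claim follows because $d$ is continuous in $h$ and $d/h\to r(\theta)$ a.e.

(iv) For log-concave $p$, threshold tests are most powerful. Thus $\beta_{0,h}(q)=S(S^{-1}(q)-h)$, which gives $I_p=p\circ S^{-1}$. Given a nonzero profile $I$, the equation $-S'=I(S)$ on $\{0<S<1\}$ is equivalent to
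\begin{equation}\label{eq:quantile}
S^{-1}(q)=\text{constant}-\int_{1/2}^q\frac{dz}{I(z)}.
\end{equation}
The resulting density $p=I\circ S$ satisfies $(\log p)'=-I'(S)$ a.e.\ on its support. This is nonincreasing, so $p$ is log-concave.
\end{proof}

The next lemma is used for both Theorem~\ref{thm:rep} and Theorem~\ref{thm:mlr}.

\begin{lemma}\label{lm:closure}
Let $I_n$ be fields that vanish outside a compact interval $T$, with $\{\sup_qI_n(\cdot,q)\}_n$ uniformly integrable. Then a subsequence converges weakly in $L^1(T\times(0,1))$ to a field $\tilde I$. Along any subsequence with this weak limit:
\begin{enumerate}[(i)]
\item $\int\kappa(\tilde I)\,dF\le\limsup_n\int\kappa(I_n)\,dF$ for all $F\in\Delta$ and all convex lower semicontinuous $\kappa\ge0$;
\item if subsolutions $\pi_n$ for $I_n$ converge uniformly to a locally absolutely continuous $\pi$, then $\pi$ is a subsolution for $\tilde I$.
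\end{enumerate}
\end{lemma}

\begin{proof}
The Dunford--Pettis theorem gives a weak limit. By Mazur's lemma, there are convex combinations $\tilde I_n$ of $\{I_j:j\ge n\}$ that converge to it a.e. For a.e.\ $\theta$, the concave functions $\tilde I_n(\theta)$ converge at a.e.\ $q$, hence at every $q$, to a profile $\tilde I(\theta)$. Since $\sup_q\tilde I\le2\int\tilde I\,dq$, this is a field. Convexity, lower semicontinuity and Fatou's lemma give (i).

For (ii), take an interval $[\theta_0,\theta_1]$ on which $\eta\le\pi\le1-\eta$ for some $\eta>0$. By \eqref{eq:lip},
\[
\pi_j(\theta_1)-\pi_j(\theta_0)\le\Bigl(1+\frac{\|\pi_j-\pi\|_\infty}{\eta}\Bigr)\int_{\theta_0}^{\theta_1}I_j(\theta,\pi(\theta))\,d\theta .
\]
Take the same convex combinations and pass to the limit using uniform integrability. This gives $\pi(\theta_1)-\pi(\theta_0)\le\int_{\theta_0}^{\theta_1}\tilde I(\theta,\pi(\theta))\,d\theta$, as required.
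\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rep}}]
Suppose first that \eqref{eq:rep} holds. Consistency is immediate. Garbling lowers $\beta$, which gives Blackwell monotonicity. A state-invariant experiment has the same profile in all states. That profile is nonzero by Lemma~\ref{lm:profile}(ii), since no distribution is invariant under translation. This gives prior-independence and nondegeneracy.

For lower semicontinuity, let $P^n\to P$. Freeze all experiments outside an interval carrying $F$, and pass to a subsequence whose costs converge to the lower limit. The common speed bound lets us apply Lemma~\ref{lm:closure} to $I_{P^n}$. Every power function of $P$ is the uniform limit of the corresponding power functions of $P^n$, so it is a subsolution for $\tilde I$. By Lemma~\ref{lm:profile}(i), $I_P\le\tilde I$ a.e. Lemma~\ref{lm:closure}(i) then gives $C_F(P)\le\liminf_nC_F(P^n)$.

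\medskip
Now suppose that Assumption~\ref{ass:cost} holds. Call a profile \emph{simple} if it is continuous and piecewise linear on $[0,1]$, with finitely many pieces. Write $J\prec I$ if $J$ is simple and $J\le(1-\eps)I$ for some $\eps\in(0,1)$. For simple $J\ne0$, this holds if and only if $J<I$ at the kinks of $J$. Hence $\{I:J\prec I\}$ is open.

There is a countable set $\mathcal D$ of simple profiles such that $J\prec I$ implies $J\le J'\prec I$ for some $J'\in\mathcal D$. Indeed, write $J$ as a minimum of finitely many functions $\alpha q+\alpha'(1-q)$ with $\alpha,\alpha'\ge0$, and round the positive coefficients up to nearby rationals.

\medskip\noindent\emph{Step 1: a cost density.}
Fix $P$. To a bounded Borel set $E$ assign $|E|$ times the cost of $P$ under the uniform prior on $E$, and assign zero if $|E|=0$. By consistency, this is a measure on each bounded interval. The Radon--Nikodym theorem, in the form that permits infinite values, gives a density $c_P:\R\to[0,\infty]$. Every $F\in\Delta$ is a countable mixture of uniform distributions on Borel sets, so $C_F(P)=\int c_P\,dF$. Applying the axioms to uniform priors on subsets yields two rules.
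\begin{itemize}
\item[(M)] If $Q_\theta=KP_\theta$ on an interval, then $c_Q\le c_P$ a.e.\ on it. In particular, $c_Q=0$ a.e.\ on an interval where $Q_\theta$ is constant.
\item[(L)] If $Q^n\to Q$ and $c_{Q^n}\le\bar c$ a.e.\ on a Borel set $E$ for all $n$, where $\bar c$ is measurable, then $c_Q\le\bar c$ a.e.\ on $E$.
\end{itemize}

\noindent\emph{Step 2: nearby pairs suffice.}
Suppose that, for each $\theta$ in a Borel set $E$, we have $\beta^Q_{\theta,\theta+h}\le\beta^P_{\theta,\theta+h}$ for all small $h>0$. We claim that $c_Q\le c_P$ a.e.\ on $E$.

By Vitali's covering theorem, almost all of $E$ is covered by countably many disjoint intervals $[\theta_i,\theta_i']$ of length below $1/n$ whose endpoints satisfy this inequality. Blackwell's theorem gives kernels $K_i$ with $K_iP_\theta=Q_\theta$ at both endpoints. Let $Q^n_\theta=K_iP_\theta$ on $[\theta_i,\theta_i']$, and $Q^n_\theta=Q_\theta$ elsewhere.

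Let $m$ be the sum of speed bounds for $P$ and $Q$. Then $m$ is a speed bound for $Q^n$. For two states in the same interval this holds because garbling contracts total variation. For other pairs, apply the triangle inequality through at most two endpoints, at which $Q^n=Q$. Also $\|Q^n_\theta-Q_\theta\|\le\int_{\theta-1/n}^\theta m$. Thus $Q^n\to Q$. By (M), $c_{Q^n}\le c_P$ a.e.\ on $E$, and (L) proves the claim.

\medskip\noindent\emph{Step 3: finite experiments.}
For a strictly positive probability vector $w\in\R^k$, and $v\in\R^k$ with coordinates summing to zero, let
\[
J_{w,v}(q)=\max\{t\cdot v:\ t\in[0,1]^k,\ t\cdot w=q\}.
\]
This is a simple profile, which is zero only if $v=0$. Its kinks lie among the subset sums of $w$. Let $R$ be an experiment with finitely many signals, all of positive probability. Then $\beta^R_{\theta,\theta+h}(q)-q=J_{R_\theta,R_{\theta+h}-R_\theta}(q)$. Wherever $R$ is differentiable, the lower limit defining $I_R$ is therefore a limit, and $I_R(\theta)=J_{R_\theta,\dot R_\theta}$.

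We claim that every $Q\in\E$ has finite approximants $R^n$ with three properties. The probabilities of each $R^n$ are bounded away from zero; $I_{R^n}(\theta)\prec I_Q(\theta)$ a.e.; and some garblings of the $R^n$ converge to $Q$.

Let $\nu$ be a mixture, with positive weights, of the $Q_\theta$ at rational $\theta$. By continuity, every $Q_\theta$ is absolutely continuous with respect to $\nu$. Take increasing finite partitions $\Pi_n$ that generate the $\sigma$-field. For cells $A\in\Pi_n$ with $\nu(A)>0$, put
\[
R^n_\theta(A)=(1-\tfrac1n)Q_\theta(A)+\tfrac1n\nu(A).
\]
Replace the signal $A$ by a draw from $\nu(\cdot\mid A)$. The result has $\nu$-density $(1-\frac1n)\mathbb E_\nu[dQ_\theta/d\nu\mid\Pi_n]+\frac1n$, which converges in $L^1(\nu)$ to $dQ_\theta/d\nu$ by the martingale convergence theorem. These experiments are garblings of $Q$, so they share its speed bound and converge to $Q$.

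It remains to compare the profiles. Let $R^n$ be differentiable at $\theta$, let $q$ be a kink of $I_{R^n}(\theta)$, and let $t$ attain the maximum at $q$. Regard $t$ as a step function on the signal space of $Q$. Then $0<\nu t<1$. Under $Q$, the test $t'=(1-\frac1n)t+\frac1n\nu t$ has the power function that $t$ has under $R^n$. Its finitely many values lie in $(0,1)$, so $q+(1+\eta)(t'-q)$ is a test for small $\eta>0$. Outside the null set where $I_Q$ was reset, this gives $I_Q(\theta,q)\ge(1+\eta)I_{R^n}(\theta,q)>I_{R^n}(\theta,q)$.

\medskip\noindent\emph{Step 4: if $I_Q\le I_P$ on a Borel set $E$, then $c_Q\le c_P$ a.e.\ on $E$.}
By Step 3, (M) and (L), it suffices to show $c_R\le c_P$ a.e.\ on $E$ for each approximant $R$ of $Q$. We have $I_R\prec I_P$ a.e.\ on $E$.

Take such a $\theta$ at which $R$ is differentiable and $I_P(\theta)\ne0$. Then $I_R(\theta)<I_P(\theta)$ on $(0,1)$. For small $h$, we thus have $\beta^R_{\theta,\theta+h}\le\beta^P_{\theta,\theta+h}$ at the finitely many subset sums of $R_\theta$; at $0$ and $1$ this is automatic. Between these points the left side is linear and the right side is concave, so the inequality holds everywhere. Step 2 applies to these states.

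Almost all other states of $E$ lie in $Z=\{\theta:\dot R_\theta=0\}$. Choose open sets $O_j\supset Z$ with $\int_{O_j}|\dot R|\to0$, and let
\[
\tilde R^j_\theta=R_0+\int_0^\theta\dot R_\tau\,1_{\{\tau\notin O_j\}}\,d\tau .
\]
The probabilities of $R$ are bounded away from zero, so $\tilde R^j$ is an experiment for large $j$, and $\tilde R^j\to R$. Each $\tilde R^j$ is constant on the components of $O_j$. By (M) and (L), $c_R=0$ a.e.\ on $Z$.

\medskip\noindent\emph{Step 5: the representation.}
Put $\kappa(0)=0$. For $I\ne0$, let $\kappa(I)$ be the cost of the state-invariant experiment with log-concave noise of profile $I$. By prior-independence, the cost density of that experiment equals $\kappa(I)$ a.e. By nondegeneracy, $\kappa(I)>0$. By Step 4, $\kappa$ is nondecreasing. The function
\[
\kappa^*(I)=\sup\{\kappa(J):J\in\mathcal D,\ J\prec I\}
\]
is lower semicontinuous, because each set $\{I:J\prec I\}$ is open.

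Fix $P$. For each $J\in\mathcal D$, Step 4 gives $c_P\ge\kappa(J)$ a.e.\ on $\{J\prec I_P\}$. Hence $c_P\ge\kappa^*(I_P)$ a.e. Conversely, let $R^n$ be the approximants of $P$. Almost every state belongs to one of the countably many sets $\{I_{R^n}\le J\prec I_P\}$ with $J\in\mathcal D$. On such a set, Step 4 gives $c_{R^n}\le\kappa(J)\le\kappa^*(I_P)$ a.e. By (M) and (L), $c_P\le\kappa^*(I_P)$ a.e.

Thus $c_P=\kappa^*(I_P)$ a.e. Applying this to log-concave noise shows that $\kappa=\kappa^*$. This proves \eqref{eq:rep} and lower semicontinuity. Uniqueness follows from Lemma~\ref{lm:profile}(iv).

\medskip\noindent\emph{Step 6: convexity.}
Let $I_1,I_2$ be simple and linear between the points $0=q_0<\dots<q_k=1$. Put $w_j=q_j-q_{j-1}$ and $v^i_j=I_i(q_j)-I_i(q_{j-1})$. Then $J_{w,v^i}=I_i$. Likewise $J_{w,\bar v}=\bar I$, where $\bar v=\frac12(v^1+v^2)$ and $\bar I=\frac12(I_1+I_2)$.

If $w'$ is a probability vector with $|w'_j-w_j|\le\eta w_j$ for all $j$, then $t\cdot w=q$ implies $|t\cdot w'-q|\le\eta\min\{q,1-q\}$. By \eqref{eq:lip}, $J_{w,v}\le(1+\eta)J_{w',v}$. The same argument applies with $w$ and $w'$ exchanged. So, given $\eps\in(0,1)$, all $w'$ near $w$ satisfy
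\begin{equation}\label{eq:near}
(1-\eps)J_{w,v}\le J_{w',v}\le J_{w,v}/(1-\eps)\qquad\text{for all }v.
\end{equation}

On $[0,\tau]$, let $R^n$ start at $w$ and move with velocities $(1-\eps)v^1$ and $(1-\eps)v^2$, alternating on $2n$ equal subintervals. Freeze it outside $[0,\tau]$. Then $R^n\to R$, where $R$ has velocity $(1-\eps)\bar v$. Choose $\tau$ small enough that \eqref{eq:near} holds along all these paths. The profile of $R^n$ is then at most $I_1$ on half of $[0,\tau]$ and at most $I_2$ on the other half, while $I_R\ge(1-\eps)^2\bar I$. Lower semicontinuity under the uniform prior on $[0,\tau]$ gives
\[
\kappa\bigl((1-\eps)^2\bar I\bigr)\le\tfrac12\kappa(I_1)+\tfrac12\kappa(I_2).
\]
Let $\eps\to0$. Approximating from below by simple profiles extends the inequality to all profiles. A lower semicontinuous midpoint convex function is convex.
\end{proof}

Say that $M$ \emph{realizes} a field $I$ if each $M_\theta$ is an atomless distribution on $\R$ and each \emph{tail} $\theta\mapsto M_\theta((k,\infty))$ is a solution for $I$. For log-concave $p$, the tails of $N^{p,r}$ are $S(k-g(\theta))$, so $N^{p,r}$ realizes $r(\theta)I_p$.

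\begin{lemma}\label{lm:realize}
Every field $I$ is realized by some $M$. Any such $M$ is admissible, has the MLRP, and satisfies $I_M=I$ a.e. Moreover, in every monotone problem:
\begin{enumerate}[(i)]
\item if $a_0<\dots<a_n$ are actions, $v_j=u(\cdot,a_j)-u(\cdot,a_{j-1})$, and $\pi_1\ge\dots\ge\pi_n$ are subsolutions for $I$, then
\begin{equation}\label{eq:payoff}
B_F(M)\ge\int\Bigl[u(\theta,a_0)+\sum_{j=1}^nv_j(\theta)\pi_j(\theta)\Bigr]dF(\theta);
\end{equation}
\item $B_F(M)\ge B_F(P)$ for every $P\in\E$ with $I_P\le I$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} By Lemma~\ref{lm:ode}(ii), the solutions are totally ordered pointwise. They are equicontinuous on compact sets. A locally uniform limit of solutions is a solution, as one sees by passing to the limit in the integral equation where the limit lies in $(0,1)$. The set of solutions is therefore compact.

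Let $W$ be the standard normal distribution. The map $\pi\mapsto\int\pi\,dW$ is continuous and strictly increasing on the set of solutions. Its image is compact and contains $0$ and $1$. The image has no gaps, since Lemma~\ref{lm:ode}(i) supplies a third solution between any two. The map therefore has a continuous increasing inverse $k\mapsto\pi^k$ on $[0,1]$. Define $M_\theta((1-k,\infty))=\pi^k(\theta)$.

\emph{Properties.} Let $M$ realize $I$, and let $A$ be a finite union of disjoint intervals. Its power function is $\pi_A=\sum_i(\overline\pi_i-\underline\pi_i)$, where the $\overline\pi_i$ and $\underline\pi_i$ are solutions and the intervals $[\underline\pi_i(\theta),\overline\pi_i(\theta)]$ do not overlap. Sliding an interval to the left raises the increment of a concave function over it. Hence, a.e.,
\[
\dot\pi_A=\sum_i\bigl[I(\theta,\overline\pi_i)-I(\theta,\underline\pi_i)\bigr]\le I(\theta,\pi_A).
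\]
Such sets $A$ determine total variation distances, so $\sup_qI$ is a speed bound. A step test is a convex combination of indicators of such sets. By concavity, its power function is also a subsolution.

Let $\theta<\theta'$, and let $\pi^*$ be a tail with $q=\pi^*(\theta)\in(0,1)$. Take any test $t$ with $M_\theta t=q$. Approximate $(1-\eps)t$ by step tests in $L^1(M_\theta+M_{\theta'})$, apply Lemma~\ref{lm:ode}(ii), and let $\eps\to0$. This gives $M_{\theta'}t\le\pi^*(\theta')$. Therefore $\beta^M_{\theta,\theta'}(q)=\pi^*(\theta')$, and Lemma~\ref{lm:ode}(iii) yields $I_M=I$ a.e.

In particular, each threshold test of size in $(0,1)$ is most powerful. By the necessity part of the Neyman--Pearson lemma, the likelihood ratio above the threshold is essentially no smaller than below it. The same holds for size $0$, where the ratio above the threshold is infinite. It also holds for size $1$, where neither state puts mass below the threshold. Applying this to all rational thresholds gives the MLRP.

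(i) Choose thresholds $k_1\le\dots\le k_n$ in $[-\infty,\infty]$ whose tails $\pi_j^*$ satisfy $\int\pi_j^*\,dF=\int\pi_j\,dF$. By Lemma~\ref{lm:ode}(ii), once $\pi_j^*-\pi_j$ is positive it stays nonnegative. So on $T$ it is nonpositive below some $\hat\theta\in T$ and nonnegative above it. As $v_j$ is nondecreasing,
\[
\int v_j\,(\pi_j^*-\pi_j)\,dF=\int\bigl(v_j-v_j(\hat\theta)\bigr)(\pi_j^*-\pi_j)\,dF\ge0.
\]
The rule that plays $a_j$ when the signal exceeds exactly $j$ thresholds now proves \eqref{eq:payoff}.

(ii) By uniform continuity, $B_F(P)$ is approached by rules $\psi$ that use finitely many actions. The payoff of such a rule is the right side of \eqref{eq:payoff} with $\pi_j(\theta)=P_\theta(\psi\ge a_j)$. These functions are subsolutions by Lemma~\ref{lm:profile}(i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mlr}}]
For (i), let $M$ realize $I_P$ and apply Lemma~\ref{lm:realize}.

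For (ii), take a maximizing sequence $P^n$, frozen outside $T$. Benefits are bounded and an uninformative experiment is free. We may therefore assume that $B_F(P^n)\to b$ and $C_F(P^n)\to c<\infty$. Since $f$ is bounded away from zero on $T$, the growth condition makes the speeds $\rho_{P^n}$ uniformly integrable. Pass to a subsequence with weak limit $\tilde I$ as in Lemma~\ref{lm:closure}, and let $M$ realize $\tilde I$. Then $C_F(M)\le c$.

Fix $\eps>0$. There are finitely many actions $a_0<a_1<\cdots$, the same for all $n$, with which some rule $\psi_n$ earns at least $B_F(P^n)-\eps$. The functions $P^n_\theta(\psi_n\ge a_j)$ have uniformly integrable derivatives. Along a further subsequence, they converge uniformly to absolutely continuous functions $\pi_j$, which are ordered in $j$. By Lemma~\ref{lm:closure}(ii), the $\pi_j$ are subsolutions for $\tilde I$. Inequality \eqref{eq:payoff} gives $B_F(M)\ge b-\eps$. Hence $V_F(M)\ge b-c$, and $M$ is optimal.
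\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:class}}]
The function $\phi$ is finite and convex on $[0,\infty)$ and vanishes only at zero. It is therefore continuous and strictly increasing, and $\phi(r)\ge r\phi(1)$ for $r\ge1$. The final sentence of the theorem follows from Theorem~\ref{thm:rep}, because $\sup_qI(q)/I_p(q)$ is a supremum of nondecreasing continuous linear functions of $I$. Clearly (i) implies (ii).

\medskip\noindent\emph{(iii) implies (i).}
If $C_F(P)=\infty$, take $r=0$. Otherwise, freeze $P$ outside $T$ and put $r(\theta)=\sup_qI_P(\theta,q)/I_p(q)$. Then $\int\phi(r)\,dF=C_F(P)<\infty$, so $r$ is integrable. The experiment $N^{p,r}$ has the same cost as $P$ and realizes the field $rI_p\ge I_P$. Lemma~\ref{lm:realize}(ii) completes the argument.

\medskip\noindent\emph{(ii) implies (iii).}
By unimodality, $p(\cdot-d)-p$ changes sign at most once. The total variation distance between $x$ and $x+d$ is therefore
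\begin{equation}\label{eq:D}
D(d)=\max_k\int_{k-d}^kp,\qquad d\ge0.
\end{equation}
This function is continuous and nondecreasing, and it tends to one.

Fix a number $r>0$ and a subgradient $\gamma>0$ of $\phi$ at $r$. For $\lambda>0$, let $d$ maximize $\lambda D(d)-\gamma d$. Since $D(d)\ge D(d')-\gamma d'/\lambda$ for every $d'\ge0$, we have $D(d)\to1$ as $\lambda\to\infty$. Take $\lambda$ large enough that $d>0$. Put $L=d/r$, and let $k$ attain the maximum in \eqref{eq:D}.

Consider the uniform prior on $T=[-\eta,L+\eta]$, the actions $\{0,1\}$, and the utility $u(\theta,a)=av(\theta)$. Here $v$ is continuous and nondecreasing, vanishes on $[0,L]$, and has integrals $-\lambda$ over $[-\eta,0]$ and $\lambda$ over $[L,L+\eta]$. Let $\tilde r$ be any precision, and put $d'=\int_T\tilde r$. A power function of $N^{p,\tilde r}$ varies by at most $D(d')$ between any two states in $T$. Also $\phi(\tilde r)\ge\phi(r)+\gamma(\tilde r-r)$. Hence
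\begin{align*}
|T|\,V_F(N^{p,\tilde r})&\le\lambda D(d')-\gamma d'+|T|\bigl(\gamma r-\phi(r)\bigr)\\
&\le\lambda D(d)-L\phi(r)+2\eta\bigl(\gamma r-\phi(r)\bigr).
\end{align*}

Let $R$ be the binary experiment that reports whether $r\theta+x>k$, frozen outside $[0,L]$. Following its report gives
\[
|T|\,V_F(R)\ge\lambda D(d)-\int_0^L\kappa(I_R(\theta))\,d\theta .
\]
Apply (ii) and let $\eta\to0$ to obtain $\int_0^L\kappa(I_R)\ge L\phi(r)$. On $[0,L]$, $R$ is a garbling of $r\theta+x$, so $\kappa(I_R)\le\phi(r)$ a.e. Therefore $\kappa(I_R)=\phi(r)$ a.e.\ on $[0,L]$.

Let $X=\{y:0<S(y)<1\}$. This is an interval on which $p>0$. For $y\in X$, let $\Lambda_y$ be the simple profile with a single kink, of height $p(y)$ at $q=S(y)$. The positive report of $R$ has probability $S(k-r\theta)$. So $I_R(\theta)=r\Lambda_y$ whenever $\theta\in(0,L)$ and $y=k-r\theta\in X$ is a continuity point of $p$. We have shown that
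\begin{equation}\label{eq:tent}
\kappa(r\Lambda_y)=\phi(r)
\end{equation}
for a.e.\ $y\in X\cap[k-d,k]$. This set has probability $D(d)$ under $p$. Letting $\lambda\to\infty$, we see that \eqref{eq:tent} holds for a.e.\ $y\in X$. Thus, for a.e.\ $y\in X$, it holds for all rational $r>0$ at once.

Take such a $y$ at which $p$ is continuous. The threshold test at $y$ shows that $p(y)\le I_p(S(y))$. If the inequality were strict, concavity would give $r\Lambda_y\le I_p$ for some rational $r>1$. Then \eqref{eq:tent} would give $\phi(r)\le\phi(1)$, which is false. So $-S'=I_p(S)$ a.e.\ on $X$. By \eqref{eq:quantile}, $p$ is a log-concave density with profile $I_p$.

Finally, let $I$ be any profile and put $\bar r=\sup_qI(q)/I_p(q)$. Monotonicity gives $\kappa(I)\le\phi(\bar r)$. For rational $r\in(0,\bar r)$, we have $I>rI_p$ on an open interval. Hence $I\ge r\Lambda_y$ for some $y$ satisfying \eqref{eq:tent}, and $\kappa(I)\ge\phi(r)$. Letting $r\uparrow\bar r$ proves \eqref{eq:gauge}.
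\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:uniform}}]
Uniform noise on an interval of length $1/r$ has profile equal to $r$ on $(0,1)$. By Lemma~\ref{lm:profile}(ii) and the uniqueness of $\kappa$, statement (ii) says that $\kappa(I)=\phi(\sup I)$. Theorem~\ref{thm:class} therefore shows that (ii) and (iv) are equivalent. Since $I_P\le\rho_P$, Lemma~\ref{lm:realize}(ii) shows that $r=\rho_P$ works in (iv). As before, $\phi$ is continuous and strictly increasing.

\medskip\noindent\emph{(ii) implies (iii).}
Take a probability measure $\nu$ that dominates every $P_\theta$, as in Step 3 above. Let $H_\theta$ be the restriction of the product of $\nu$ and Lebesgue measure to
\[
\{(s,y):0<y<(dP_\theta/d\nu)(s)\}.
\]
This set has measure one. The first coordinate has law $P_\theta$, so $H$ Blackwell dominates $P$. Moreover,
\[
\|H_\theta-H_{\theta'}\|=\int\Bigl(\frac{dP_\theta}{d\nu}-\frac{dP_{\theta'}}{d\nu}\Bigr)^+d\nu=\|P_\theta-P_{\theta'}\| .
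\]
So $H$ is admissible and $\rho_H=\rho_P$. The product measure is atomless, infinite and $\sigma$-finite on a standard Borel space, and hence isomorphic to Lebesgue measure on $\R$. Relabeling signals by this isomorphism makes $H$ a uniform experiment.

\medskip\noindent\emph{(iii) implies (iv).}
For a uniform experiment $H$, likelihood ratios take only the values $0$, $1$ and $\infty$. Hence $\beta^H_{\theta,\theta'}(q)=\min\{1,q+\|H_\theta-H_{\theta'}\|\}$, and $I_H(\theta,q)=\rho_H(\theta)$ for all $q\in(0,1)$. The experiment $U^{\rho_H}$ realizes this field. By Theorem~\ref{thm:rep} and Lemma~\ref{lm:realize}, it costs the same as $H$ and is at least as valuable in every monotone problem.

\medskip\noindent\emph{(ii) implies (i).}
By \eqref{eq:D}, the state-invariant experiment with noise $p\in\mathcal N$ has speed $p(0)$. So $C(p)=\phi(p(0))$, which satisfies linearity.

\medskip\noindent\emph{(i) implies (ii).}
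For $p\in\mathcal N$ we have $I_p\le p(0)$, so $0<C(p)\le\phi(p(0))$. Define $e(p)=\phi^{-1}(C(p))\in(0,p(0)]$. We show that $e(p)=p(0)$.

First let $p=\sum_i\alpha_i1_{[l_i,r_i]}$ be a finite sum with $\alpha_i>0$ and $l_i<0<r_i$. Given $q\in(0,1)$, choose a test that equals $0$ near each $l_i$ and $1$ near each $r_i$. Make it constant elsewhere, so that it has size $q$ at state zero. Its power function has derivative $\sum_i\alpha_i=p(0)$ at zero. Thus $I_p=p(0)$ on $(0,1)$, and $e(p)=p(0)$.

Next, any $p,p'\in\mathcal N$ cost the same as the centered uniform densities of heights $e(p)$ and $e(p')$, respectively. Apply linearity twice, and then apply the previous paragraph to the mixture of these two uniform densities. This gives
\begin{equation}\label{eq:affine}
e(\tfrac12p+\tfrac12p')=\tfrac12e(p)+\tfrac12e(p').
\end{equation}

Now fix $p\in\mathcal N$. For $0<y<p(0)$, the set $\{p>y\}$ is an interval with zero in its interior. Let $\ell(y)$ be its length, and let $h_y$ be the uniform density on it. Then $e(h_y)=1/\ell(y)$ and $\int_0^{p(0)}\ell=1$. Choose $0=y_0<\dots<y_{2^n}=p(0)$ so that $\ell$ has integral $2^{-n}$ over each subinterval. For $y\in(y_{i-1},y_i]$, define the layer
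\[
p_{n,y}=2^n\bigl(\min\{p,y_i\}-\min\{p,y_{i-1}\}\bigr)=2^n\int_{y_{i-1}}^{y_i}h_z\,\ell(z)\,dz\ \in\mathcal N .
\]
The density $p$ is the average of its $2^n$ layers, so \eqref{eq:affine} gives $e(p)=\int_0^{p(0)}e(p_{n,y})\,\ell(y)\,dy$.

At each continuity point $y\in(0,p(0))$ of $\ell$, the layers $p_{n,y}$ converge to $h_y$ in $L^1$, and their heights are bounded. The corresponding state-invariant experiments therefore converge. Lower semicontinuity gives $\liminf_ne(p_{n,y})\ge1/\ell(y)$. By Fatou's lemma, $e(p)\ge p(0)$, as claimed.

If $J\ne0$ is a simple profile, then by \eqref{eq:quantile} its log-concave density is positive and continuous on $\R$, with maximum $\max J$. A translate of it belongs to $\mathcal N$, so $\kappa(J)=\phi(\max J)$. The identity $\kappa=\kappa^*$ from Step 5 now gives $\kappa(I)=\phi(\sup I)$ for every profile.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:foc}}]
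Write $b(r)=B_F(U^r)$.

(i) Let $P$ toss a fair coin, run $U^{r_1}$ or $U^{r_2}$ accordingly, and report both the coin and the signal. Then $B_F(P)=\frac12b(r_1)+\frac12b(r_2)$ and $\rho_P=\frac12(r_1+r_2)$ a.e. Since $I_P\le\rho_P$, Lemma~\ref{lm:realize}(ii) gives $b(\frac12r_1+\frac12r_2)\ge B_F(P)$.

The payoff of a fixed rule $\psi$ is
\[
b_\psi(r)=\int_T\int_{g(\theta)-1/2}^{g(\theta)+1/2}u(\theta,\psi(s))\,ds\,dF(\theta).
\]
This is Lipschitz on $L^1_+(T)$ with constant $2\max_{T\times\mathcal A}|u|$, and so is $b=\sup_\psi b_\psi$. A continuous midpoint concave function is concave.

(ii) An optimal experiment exists by Theorem~\ref{thm:mlr}. If $P$ is optimal, then so is $U^{\rho_P}$ by Theorem~\ref{thm:uniform}. Hence the restriction of $\rho_P$ to $T$ maximizes $b(r)-\int\phi(r)\,dF$. This function is strictly concave where it is finite, so its maximizer is unique.

(iii) Let $\mu(\theta)$ be the right side of \eqref{eq:foc}; it is bounded. Since $g$ is strictly increasing and $\psi$ is monotone, $\psi$ is continuous at $g(\theta)\pm\frac12$ for all but countably many $\theta\in T$. By dominated convergence and Fubini's theorem, the derivative of $b_\psi$ at $r$ in the direction $h$ is $\int_T\mu h$.

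Suppose that $|h|\le Kr$ for some constant $K$. The concave function $\eps\mapsto b(r+\eps h)$ is then defined on a neighborhood of zero. It lies above $b_\psi(r+\eps h)$, with equality at zero. It is therefore differentiable at zero, with derivative $\int_T\mu h$.

If $r$ is optimal, apply this to bounded $h$ supported on $\{1/K\le r\le K\}$. We obtain $\int_T(\mu-f\phi'(r))h=0$ for all such $h$ and all $K$, which gives \eqref{eq:foc}.

Conversely, let $\tilde r\in L^1_+(T)$, and take $h=\min\{\tilde r,Kr\}-r$ with $K\ge1$. Concavity gives $b(r+h)\le b(r)+\int_T\mu h$. Letting $K\to\infty$ yields $b(\tilde r)\le b(r)+\int_T\mu(\tilde r-r)$. If \eqref{eq:foc} holds, convexity of $\phi$ gives
\[
\int\phi(\tilde r)\,dF\ge\int\phi(r)\,dF+\int_T\mu(\tilde r-r).
\]
Subtracting, $V_F(U^{\tilde r})\le V_F(U^r)$. Thus $r=r^*$.
\end{proof}

\end{document}
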